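# On the collision clearance of continuous hierarchical formation control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers collision avoidance in planar formation control with a hierarchy, where upper layers never react to lower layers. The controller is assumed to produce trajectories which depend continuously on the initial state. It must keep the agents a distance $r$ apart and attain the desired shape, without reflection, from almost all sufficiently separated initial positions in the plane. We determine the supremum of the achievable $r$ for every layer structure and every target with distinct positions. For equilateral triangles of side $d^*$ and $n$ agents added one at a time, it equals $d^*/2^{n-2}$, whereas it equals $d^*$ without a hierarchy. The bound holds however large the required initial separation is. Every smaller clearance is achieved by a smooth static law in local frames. In the equilateral case with agents added one at a time, the known distance and signed area law with explicit short-range barriers is such a law.

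## I. INTRODUCTION

Distance-based formation control lets each agent work in its own coordinate frame (see the survey [1]). Distances alone, however, do not distinguish a triangle from its mirror image. Anderson et al. [2] removed this ambiguity for three and four agents by adding a signed area term to the potential function. Sugie, Anderson, Sun and Dong [3] then proposed a hierarchical strategy for any number of agents forming equilateral triangles. Each agent follows two earlier agents, and no layer is influenced by the layers below it. Other triangle shapes and their admissible gains were treated in [4], [5] and [6].

The agents in these works are points. Collision avoidance is left for future research in [3], and [6] expects that barrier or navigation functions can be added without difficulty. It is therefore natural to ask whether the hierarchy still accommodates any number of agents once they have a fixed size.

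The purpose of this paper is to show that, for continuous controllers with almost global guarantees, it does not, and to find the exact limit. For equilateral formations, every layer of $m$ agents placed below the top two or more agents divides the achievable clearance by $m+1$. If two agents do not influence each other at all, no positive clearance is achievable. These limits hold for every choice of potential, gain, sensing range and controller memory. We also construct control laws which approach the limit.

The paper is arranged as follows. Section II states the problem. Section III proves the limitation, and Section IV gives the matching control laws. Section V applies the results to the ten-agent formation of [3], and Section VI concludes.

## II. PROBLEM SETTING

Consider $n$ agents in the plane governed by
$$\dot p_i=u_i,\qquad i\in\mathcal V:=\{1,\dots,n\}.$$
A target $p^*\in\mathbf R^{2n}$ with distinct positions is given, and $\mathcal P$ is the set of its rotations and translations. For $\mathcal U\subset\mathcal V$, let $p_{\mathcal U}$ collect the positions of the agents in $\mathcal U$, and let $\sigma(p_{\mathcal U})$ be the smallest distance between two of them. For $R>0$, put
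$$\Omega_R:=\{p:\sigma(p)>R\}.$$

A *controller on* $\Omega_R$ is any rule which assigns to each $p^0\in\Omega_R$ a continuous trajectory $p(t)$, $t\ge0$, with $p(0)=p^0$. It is *continuous* if $p(t)$ is jointly continuous in $(t,p^0)$. This covers locally Lipschitz feedback with complete solutions, including time-varying feedback and dynamic feedback with a fixed initial internal state.

A controller *achieves clearance* $r>0$ if the following hold for almost all $p^0\in\Omega_R$:

- **(A)** $\sigma(p(t))\ge r$ for all $t\ge0$.
- **(B)** The distance from $p(t)$ to $\mathcal P$ tends to zero.

Condition (A) says that discs of diameter $r$ do not overlap. For a continuous controller, the set where (A) fails is open, so (A) must then hold for *every* $p^0\in\Omega_R$. The designer may choose $R$ as large as desired.

The agents are divided into layers $\mathcal V_1,\dots,\mathcal V_h$ of sizes $m_1,\dots,m_h$, and $\mathcal U_l:=\mathcal V_1\cup\dots\cup\mathcal V_l$. A controller is *hierarchical* if, for each $l$, the trajectory $p_{\mathcal U_l}(t)$ depends only on $p^0_{\mathcal U_l}$. Agents within a layer may cooperate freely.

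We assume $1,2\in\mathcal V_1$. A top layer consisting of agent 1 alone can be merged with the second layer without loss, because the laws of Section IV keep agent 1 at rest. Define
$$\delta_l:=\sigma(p^*_{\mathcal U_l}),\qquad \Pi_l:=\prod_{j>l}(m_j+1),\qquad r^*:=\min_{1\le l\le h}\frac{\delta_l}{\Pi_l},\tag{1}$$
with $\Pi_h=1$. Theorems 1 and 5 show that **$r^*$ is the supremum of the clearances achieved by continuous hierarchical controllers.**

The *sequential equilateral case* is the following setting, taken from [3]. The target satisfies $\|p_1^*-p_2^*\|=\sigma(p^*)=d^*$. Each agent $k\ge3$ has two parents $i,j<k$ such that $(p_i^*,p_j^*,p_k^*)$ is a counterclockwise equilateral triangle of side $d^*$. The layers are $\{1,2\},\{3\},\dots,\{n\}$. In this case $r^*=d^*/2^{n-2}$.

**Remark 1.** Prioritized motion planning is known to be incomplete (see [7]), and topology is known to obstruct globally continuous motion planning [8]. Those facts do not bound the clearance of an almost globally convergent law. The closest quantitative result we know is due to Baryshnikov, Bubenik and Kahle [9]. They show that the configuration space of $n$ hard spheres in a box first changes topology when a chain of spheres spans the box, at a radius of order $1/n$. Here such a chain is forced to appear once in every layer. Topological arguments with tori of configurations are standard in that subject (see, e.g., [10]). To our knowledge, the formula (1) is new.

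## III. LIMITATION OF HIERARCHICAL CONTROL

We first study the addition of one layer and then the $n$-agent case. The role of continuity is examined last.

### A. Analysis for one added layer

Consider three agents, with agents 1 and 2 starting far apart. Let the initial position of agent 3 run over a circle which surrounds agent 1 but not agent 2. If no collision occurs, the image of this circle separates agents 1 and 2 at every later time. It therefore crosses the segment between them. The next lemma extends this observation to a whole layer.

**Lemma 1.** Consider a continuous controller on $\Omega_R$ under which no two agents ever coincide. Let $\mathcal U$ and $\mathcal B$ be disjoint sets of agents with $|\mathcal B|=m$, let $i,j\in\mathcal U$ be distinct, and let $T\ge0$. Suppose $\sigma(p^0_{\mathcal U})\ge(m+1)s$ with $s>R$. Then the remaining initial positions can be chosen so that $\sigma(p^0)\ge s$ and, at time $T$, all agents of $\mathcal B$ lie on the segment between $p_i(T)$ and $p_j(T)$.

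**Proof:** Identify the plane with $\mathbf C$ and write $\mathcal B=\{b_1,\dots,b_m\}$. For $\zeta=(\zeta_1,\dots,\zeta_m)$ in the torus $\mathbf T^m=\{|\zeta_k|=1\text{ for all }k\}$, set
$$p^0_{b_k}=p_i^0+ks\,\zeta_k .$$
Put any agents outside $\mathcal U\cup\mathcal B$ at fixed positions far from these and from each other. Then $\sigma(p^0)\ge s$ for every $\zeta$. Define
$$w_k(t,\zeta):=\frac{p_{b_k}(t)-p_i(t)}{p_{b_k}(t)-p_j(t)},\qquad \Phi_t(\zeta):=\Big(\frac{w_1}{|w_1|},\dots,\frac{w_m}{|w_m|}\Big).$$
Since agents never coincide, $\Phi_t$ is a homotopy of maps $\mathbf T^m\to\mathbf T^m$. At $t=0$,
$$w_k=\frac{ks\,\zeta_k}{p_i^0-p_j^0+ks\,\zeta_k},\qquad ks<|p_i^0-p_j^0|.$$
Shrinking the last term of the denominator to zero deforms $\Phi_0$ into a translation of the torus. Hence $\Phi_T$ has degree one and is surjective.

Choose $\zeta$ with $\Phi_T(\zeta)=(-1,\dots,-1)$. Each $w_k(T,\zeta)$ is then a negative real number, which means that $p_{b_k}(T)$ lies between $p_i(T)$ and $p_j(T)$. **(QED)**

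### B. The $n$-agent case

The following is the main result on the limitation.

**Theorem 1.** Consider a continuous hierarchical controller on $\Omega_R$ under which no two agents ever coincide.

(i) Fix $l$, a time $T\ge 0$, and initial positions of $\mathcal U_l$ with $\sigma(p^0_{\mathcal U_l})>R\,\Pi_l$. The remaining initial positions can be chosen so that
$$\sigma(p^0)\ge\frac{\sigma(p^0_{\mathcal U_l})}{\Pi_l},\qquad \sigma(p(T))\le\frac{\sigma(p_{\mathcal U_l}(T))}{\Pi_l}.$$

(ii) If the controller achieves clearance $r$, then $r\le r^*$, whatever the value of $R$.

**Proof:** (i) There is nothing to prove if $l=h$. Otherwise put $m=m_{l+1}$, and let $i,j$ be a closest pair of $\mathcal U_l$ at time $T$. By the hierarchy, their trajectories are already determined.

Apply Lemma 1 with $\mathcal U=\mathcal U_l$, $\mathcal B=\mathcal V_{l+1}$ and $s=\sigma(p^0_{\mathcal U_l})/(m+1)$. The new agents cut the segment between $p_i(T)$ and $p_j(T)$ into $m+1$ pieces, so
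$$\sigma(p^0_{\mathcal U_{l+1}})\ge\frac{\sigma(p^0_{\mathcal U_l})}{m+1},\qquad \sigma(p_{\mathcal U_{l+1}}(T))\le\frac{\sigma(p_{\mathcal U_l}(T))}{m+1}.\tag{2}$$
Keep the initial positions of $\mathcal U_{l+1}$ and repeat with the next layer. Later choices do not alter (2), again by the hierarchy. This proves (i).

(ii) The set of $p^0\in\Omega_R$ with $\sigma(p^0_{\mathcal U_l})>R\,\Pi_l$ is open and nonempty, so it contains a point satisfying (B). For this choice of $p^0_{\mathcal U_l}$, we have $\sigma(p_{\mathcal U_l}(T))\to\delta_l$ as $T\to\infty$. Since (A) holds on all of $\Omega_R$, part (i) gives $r\le\delta_l/\Pi_l$. This holds for every $l$. **(QED)**

**Remark 2.** Slightly relaxing the hierarchy gives little improvement. Suppose that, for each $l$, changing initial positions outside $\mathcal U_l$ displaces each agent of $\mathcal U_l$ by at most $\varepsilon$ at all times. Write $\sigma_l$ for the separation at time $T$ obtained at stage $l$ of the proof. Then $\sigma_{l+1}\le(\sigma_l+2\varepsilon)/(m+1)$, and hence $\sigma_{l+1}-2\varepsilon\le(\sigma_l-2\varepsilon)/(m+1)$. It follows that $r\le r^*+2\varepsilon$.

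**Remark 3.** The proof uses initial separations larger than $R\,\Pi_l$, so (ii) is not claimed for a prescribed bounded workspace. Large distances are unnecessary when $R=r\le d^*$ in the sequential equilateral case. The argument can then be stopped at the first $k$ with $2^{k-2}r>d^*$. This violates (A) among $k$ agents which start within a few multiples of $d^*$ of each other.

In [3], agents on different branches of the construction ignore each other. The next result shows why we have considered only totally ordered layers.

**Theorem 2.** Suppose that, under a continuous controller on $\Omega_R$, there are two agents $i,j$ such that $p_i(t)$ does not depend on $p_j^0$ and $p_j(t)$ does not depend on $p_i^0$. Then the controller achieves no clearance $r>0$.

**Proof:** Suppose that it achieves clearance $r$. By Fubini's theorem, we can fix the initial positions of all agents other than $j$, more than $R$ apart, so that (B) holds for almost every admissible $p_j^0$. Choose $N$ such values of $p_j^0$, more than $4R$ from each other and from the fixed agents.

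The trajectory of agent $i$ is the same for all $N$ values. For large $T$, the $N$ resulting points $p_j(T)$ therefore lie in one disc of radius $\|p_i^*-p_j^*\|+1$. If $N$ is large enough, two of them, $a$ and $a'$, satisfy $\|a-a'\|<r$. Let $y$ and $y'$ be the corresponding initial positions.

Now let $p_i^0$ run over the circle of radius $2R$ about $y$. The initial state lies in $\Omega_R$ both for $p_j^0=y$ and for $p_j^0=y'$, and the two trajectories of agent $j$ are unchanged. The positions of agent $i$ at time $t$ form a closed curve $\Gamma_t$, which is the same in both cases.

By (A), the winding number of $\Gamma_t$ about $p_j(t)$ is constant in time. Hence $\Gamma_T$ winds once about $a$ and zero times about $a'$, so it meets the segment $[a,a']$. At such a point, agent $i$ is closer than $r$ to $a$, which contradicts (A). **(QED)**

### C. Discontinuous controllers

For the first two agents, [3] uses
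$$u_1=0,\qquad u_2=-\big(\|p_2-p_1\|^2-(d^*)^2\big)(p_2-p_1),\tag{3}$$
where $d^*=\|p_1^*-p_2^*\|$. If (3) is retained, speeds are locally bounded, and safety is required from every collision-free state, then the bound $d^*/\Pi_1$ holds without continuity.

**Theorem 3.** Let $\mathcal V_1=\{1,2\}$ obey (3). Consider a hierarchical controller on $\Omega_r$, not necessarily continuous. Assume that for each bounded set of initial states there is $\bar v$ with $\|p_k(t)-p_k^0\|\le\bar vt$ for all $k$ and $0\le t\le1$. If $r>d^*/\Pi_1$, then (A) fails for some $p^0\in\Omega_r$.

**Proof:** Let $\tau>0$ be small, put $s=r+\tau^2$, and take $p_1^0=0$ and $p_2^0=(\Pi_1s,0)^T$. Let $x_k$ denote the first coordinate of $p_k$. Since $\Pi_1r>d^*$, (3) gives a constant $c>0$, independent of $\tau$, such that $x_2(\tau)-x_1(\tau)\le\Pi_1(s-c\tau)$.

Suppose that $\mathcal U_l$ has been placed on the $x$-axis at distinct multiples of $\Pi_ls$, and that it contains a pair with
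$$x_j(0)-x_i(0)=\Pi_ls,\qquad x_j(\tau)-x_i(\tau)\le\Pi_l(s-c\tau).\tag{4}$$
Place $\mathcal V_{l+1}$ at the $m_{l+1}$ multiples of $\Pi_{l+1}s$ strictly between this pair. At time $\tau$, the differences of first coordinates between initially consecutive agents of this chain sum to $x_j(\tau)-x_i(\tau)$. Hence one consecutive pair satisfies (4) with $l+1$ in place of $l$.

At $l=h$ we have $\sigma(p^0)=s>r$, and $p^0$ lies in a bounded set independent of $\tau$. The final pair satisfies
$$0<s-2\bar v\tau\le x_j(\tau)-x_i(\tau)\le s-c\tau,$$
and its second coordinates differ by at most $2\bar v\tau$. Therefore
$$\|p_j(\tau)-p_i(\tau)\|^2\le(s-c\tau)^2+4\bar v^2\tau^2=r^2-2cr\tau+O(\tau^2),$$
which is less than $r^2$ for small $\tau$. **(QED)**

**Remark 4.** Discontinuity combined with a large initial separation does escape the bound, at least with a common frame and clock. Let $r<\delta_h/2$. Choose $L$ so large that the sets $\Lambda_k=p_k^*+L\mathbf Z^2$ are disjoint and all their points are at least $\delta_h$ apart. Take $R=2L+r$. During $[0,1]$, each agent $k$ moves straight to a nearest point of $\Lambda_k$. During $[k,k+1]$, it alone travels to $p_k^*$, avoiding the disjoint discs of radius $r$ about the points of the other sets $\Lambda_j$. This achieves clearance $r$.

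## IV. PROPOSED METHOD

This section shows that every $r<r^*$ is achieved. After a lemma on cascades, we give an explicit law for the sequential equilateral case and then treat arbitrary targets and layers.

### A. A lemma on cascades

The following is a standard argument for asymptotically autonomous systems (cf. [11]). The variable $z$ may be absent.

**Lemma 2.** Consider a smooth system $\dot z=f_1(z)$, $\dot y=f_2(z,y)$ on an open set $S$, such that each forward trajectory stays in a compact subset of $S$. Suppose that $z^*$ is an equilibrium of $f_1$ with Hurwitz Jacobian, and that $z(t)\to z^*$ for almost all initial states.

Put $X(y)=f_2(z^*,y)$ on $F=\{y:(z^*,y)\in S\}$. Suppose that there are a relatively closed set $N\subset F$ and a smooth function $\varphi$ on $N$ such that:

1. whenever $z(t)\to z^*$, we have $y(t)\in N$ for all large $t$;
2. $\nabla\varphi\cdot X<0$ on $N$ except at finitely many zeros of $X$;
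3. these zeros are hyperbolic, and exactly one of them, $y^*$, is stable.

Then $(z^*,y^*)$ has a Hurwitz Jacobian and attracts almost all points of $S$.

**Proof:** Let $z(t)\to z^*$. For large $t$, $y(t)$ lies in a compact subset of $N$ and $\dot y=X(y)+o(1)$. If $c$ is not the value of $\varphi$ at a zero of $X$, then $\varphi(y(t))$ can eventually cross $c$ only downwards. Hence $\varphi(y(t))$ converges.

The limit set of $y(t)$ is connected. It is forward invariant under $X$, since limits of time shifts of $y$ solve $\dot y=X(y)$. As $\varphi$ is constant on it, it is a single zero $\bar y$ of $X$.

The Jacobian at $(z^*,\bar y)$ is block triangular and hyperbolic. It is Hurwitz exactly when $\bar y=y^*$. The stable manifolds of the finitely many other equilibria have measure zero, which proves the claim. **(QED)**

### B. The sequential equilateral case

For agent $k\ge3$ with parents $i,j$, we use the potential of [2], [3]:
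$$V_{(i,j,k)}=\frac14\sum_{\{a,b\}\subset\{i,j,k\}}\big(\|p_a-p_b\|^2-(d^*)^2\big)^2+\frac K2\,(Z_{i,j,k}-Z^*)^2 .$$
Here $Z_{i,j,k}=\frac12\det[\,p_j-p_i,\ p_k-p_i\,]$ and $Z^*=\sqrt3(d^*)^2/4$. We take $K=4$, the gain used in [4].

Given $0<r<d^*/2^{n-2}$, choose radii with
$$r_2<d^*,\qquad r_k<r_{k-1}/2\quad(3\le k\le n),\qquad r_n=r.$$
Let $\gamma_k:(r_k,\infty)\to[0,\infty)$ be smooth and nonincreasing, tend to infinity at $r_k$, and vanish on $[r_{k-1}/2,\infty)$. Agents 1 and 2 obey (3). The other agents add repulsive terms of the usual artificial potential type [12]:
$$u_k=-\frac{\partial V_{(i,j,k)}}{\partial p_k}+\sum_{\mu<k}\gamma_k(\|p_k-p_\mu\|)\frac{p_k-p_\mu}{\|p_k-p_\mu\|^2}.\tag{5}$$
Thus agent $k$ senses only its parents and those earlier agents within distance $r_{k-1}/2$. We first show that the repulsion creates no stable incorrect equilibrium.

**Lemma 3.** Pin agents $1,\dots,k-1$ at their target positions, so that (5) takes the form $\dot p_k=-\nabla\varphi(p_k)$. Then $\varphi$ has finitely many critical points. One is a nondegenerate minimum at $p_k^*$, and all others are nondegenerate saddles.

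**Proof:** After scaling and a rigid motion, assume $d^*=2$, $p_i=(-1,0)^T$, $p_j=(1,0)^T$ and $q:=p_k^*=(0,\sqrt3)^T$. Write $x=p_k$, $w=\|x\|^2-1$ and $\ell=\|x-q\|$. The gradient and Hessian of $V_{(i,j,k)}$ with respect to $x$ are
$$g=2wx-4q,\qquad H=2wI+4xx^T .$$
From $2x\cdot q=w+4-\ell^2$ we obtain
$$g\cdot(x-q)=(w-2)^2+(w+2)\ell^2,\qquad \|g\|^2=4(w-2)^2(w+3)+8w\ell^2.\tag{6}$$
Since $w\ge-1$, the first expression is positive for $x\ne q$. Thus $g$ vanishes only at $q$. No barrier is active there, and $H$ is positive definite.

The barriers have disjoint supports, so exactly one is active at any other critical point $x$. Let $c$ be its centre and $\rho=\|x-c\|<r_{k-1}/2<1$. Then
$$g=\lambda(x-c),\qquad \lambda=\gamma_k(\rho)/\rho^2=\|g\|/\rho .$$
Let $e_r$ and $e_t$ be unit vectors parallel and perpendicular to $x-c$. Since $\gamma_k'\le0$, the second derivatives of $\varphi$ in these directions satisfy
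$$\varphi_{rr}\ge2w+\lambda,\qquad \varphi_{tt}=2w+4(x\cdot e_t)^2-\lambda .$$
It suffices to prove $\varphi_{rr}>0>\varphi_{tt}$, which makes the Hessian determinant negative. The first inequality is immediate when $w>0$.

First, let $w\le0$. Then $\|x\|\le1$ and $\lambda>\|g\|\ge4\sqrt3-2>4$. Both inequalities follow.

Second, let $w>0$ and $k=3$. Then $c=(\pm1,0)^T$, $w<3$, and
$$(\lambda-2w)(x-c)=2wc-4q .$$
As $c\perp q$ and $\rho<1$, this gives $|\lambda-2w|>4\sqrt3>6$. Since $\lambda-2w>-6$, we have $\lambda-2w>6$. Also $(x\cdot e_t)^2=(c\cdot e_t)^2\le1$, so $\varphi_{tt}<0$.

Third, let $w>0$ and $k\ge4$, so that $\rho<1/2$. Since $c-q=(x-q)-g/\lambda$ and $g\cdot(x-q)>0$, we have
$$4\le\|c-q\|^2\le\ell^2+\rho^2 .$$
Hence $\ell^2\ge15/4$, and (6) gives
$$\|g\|^2\ge12(w-2)^2+30w>\max\big\{18(w+1),\ (w+16/3)^2\big\}.$$
The last inequality holds because the differences $12w^2-36w+30$ and $11w^2-\frac{86}3w+\frac{176}9$ have negative discriminants. As $e_t\perp g$,
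$$(x\cdot e_t)^2=\frac{\det[x,g]^2}{\|g\|^2}=\frac{16\det[x,q]^2}{\|g\|^2}\le\frac{48(w+1)}{\|g\|^2}<\frac83 .$$
On the other hand, $\lambda>2\|g\|>2w+32/3$. Therefore $\varphi_{tt}<0$.

Finally, $\gamma_k(\rho)=\rho\|g\|$ is bounded over these critical points. They therefore lie in a compact subset of the domain of $\varphi$. Being nondegenerate, they are finite in number. **(QED)**

**Theorem 4.** In the sequential equilateral case, let $0<r<d^*/2^{n-2}$. Under (3) and (5), the set
$$\{p:\|p_k-p_\mu\|>r_k\text{ for all }\mu<k\}$$
is forward invariant, and almost all trajectories in it converge to a point of $\mathcal P$. In particular, the law achieves clearance $r$ on $\Omega_{d^*}$.

**Proof:** Choose coordinates with $p_1=0$ and $p_2$ on the positive $x$-axis. This normalization is preserved by (3). We show by induction on $k$ that each trajectory of the first $k$ agents stays in a compact subset of its domain, and that their target has a Hurwitz Jacobian and attracts almost all points. For $k=2$, this is clear from the scalar equation $\dot x=-(x^2-(d^*)^2)x$ on $(r_2,\infty)$.

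Let $k\ge3$. The positions and velocities of the earlier agents are bounded. For large $\|p_k\|$, we have $p_k\cdot u_k=-2\|p_k\|^4+O(\|p_k\|^3)$, so $p_k$ is bounded.

The earlier agents are more than $r_{k-1}$ apart. Hence, when $\rho=\|p_k-p_\mu\|<r_{k-1}/2$, no other barrier is active and $\dot\rho\ge\gamma_k(\rho)/\rho-C$ for a constant $C$. Thus $\rho$ stays bounded away from $r_k$.

By Lemma 3, we may apply Lemma 2 with $N=F$, which completes the induction. The exceptional set remains null when rotations and translations are restored. **(QED)**

### C. Arbitrary targets and layers

Say that two points $x_i,x_j$ with velocities $v_i,v_j$ *separate* if $(v_i-v_j)\cdot(x_i-x_j)>0$. We need a strict form of Minty's extension lemma [13].

**Lemma 4.** Suppose that $x_1,\dots,x_k$ separate pairwise and that $x$ differs from all of them. Then $x$ can be given a velocity $v$ with which it separates from every $x_i$.

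**Proof:** Suppose that the inequalities $v\cdot(x-x_i)>v_i\cdot(x-x_i)$ have no solution. The theorem of the alternative then gives $\lambda_i\ge0$ with
$$\sum_i\lambda_i=1,\qquad x=\sum_i\lambda_ix_i,\qquad \sum_i\lambda_iv_i\cdot(x-x_i)\ge0.$$
At least two of the weights are positive. Hence the last sum, which equals
$$-\sum_{i<j}\lambda_i\lambda_j(v_i-v_j)\cdot(x_i-x_j),$$
is negative. This is a contradiction. **(QED)**

We also use the existence theorem for navigation functions, which Koditschek and Rimon [14] derived from results of Smale.

> Let $N$ be a smooth compact connected manifold with nonempty boundary, and let $y^*$ be an interior point. There is a smooth $\varphi:N\to[0,1]$ with $\varphi^{-1}(1)=\partial N$, whose critical points are interior and nondegenerate, and whose only local minimum is $y^*$.

**Theorem 5.** For any target with distinct positions, any layers and any $0<r<r^*$, there is a smooth static law, defined on all configurations with distinct positions, with the following properties.

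(i) Agent 1 is at rest. Every other agent uses only the relative positions, in its local frame, of the agents in its own and higher layers.

(ii) Solutions exist for all $t\ge0$, and any two agents at distance at most $r$ separate.

(iii) Almost all trajectories converge to a point of $\mathcal P$.

In particular, the law is hierarchical and achieves clearance $r$ on $\Omega_r$.

**Proof:** Choose $1>\theta_1>\dots>\theta_h=r/r^*$ and put $D_l=\theta_lr^*\Pi_l$. Then
$$D_l<\delta_l,\qquad (m_l+1)D_l<D_{l-1}\ \ (l\ge2),\qquad D_h=r.$$
Let $S_l$ be the set of configurations of $\mathcal U_l$ with distinct positions, $p_1=0$, and $p_2$ on the positive $x$-axis. Normalize $p^*$ in the same way. We construct smooth vector fields on $S_1,\dots,S_h$, each retaining the previous one as its upper components, such that:

- **(a)** agents of $\mathcal U_l$ at distance at most $D_l$ separate;
- **(b)** each forward trajectory stays in a compact subset of $S_l$;
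- **(c)** the target is an equilibrium with Hurwitz Jacobian which attracts almost all points.

Suppose that this has been done up to $l-1$. Put $z=p_{\mathcal U_{l-1}}$, $y=p_{\mathcal V_l}$ and $m=m_l$, and let $z^*,y^*$ be the target values. For $l=1$, there is no $z$. Choose $D$ with $D_l<D<\delta_l$ and, if $l\ge2$, with $(m+1)D\le D_{l-1}$. Define
$$M(z):=\max_{i\in\mathcal U_{l-1}}\|p_i\|+(m+1)D+\max_k\|p_k^*\|,$$
where the first term is zero for $l=1$.

*Step 1: a separating field.* We construct smooth velocities $v(z,y)$ for $\mathcal V_l$ such that, with the given upper velocities:

- **(S1)** each agent of $\mathcal V_l$ separates from every other agent of $\mathcal U_l$ at distance at most $D$;
- **(S2)** $v_k\cdot p_k<0$ whenever $k\in\mathcal V_l$ and $\|p_k\|\ge M(z)$.

Fix a configuration. Join two agents of $\mathcal V_l$ if their distance is at most $D$, and call the connected components clusters. For a cluster $C$, let $A(C)$ be the set of upper agents within distance $D$ of some member of $C$.

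Any two agents of $A(C)$ are within $(m+1)D\le D_{l-1}$ of each other, so they separate by the induction hypothesis. Applying Lemma 4 to the members of $C$ one at a time makes all pairs in $C\cup A(C)$ separate. Doing this for every cluster gives (S1). For $l=1$, we simply take $v_k=p_k$.

If a cluster $C$ contains an agent $k$ with $\|p_k\|\ge M(z)$, then all its members lie within $(m-1)D$ of $p_k$. Consequently $A(C)$ is empty, $1\notin C$, and $p_j\cdot p_k>0$ for all $j\in C$. Adding the same large multiple of $-p_k$ to all velocities in $C$ gives (S2) on $C$ and preserves (S1).

For $l=1$, we finally add an infinitesimal rotation about the origin to make $v_2$ horizontal. This preserves (S1), (S2) and $v_1=0$.

The required inequalities are strict, and each is imposed on a closed set. The chosen velocities therefore remain valid near the chosen configuration. The inequalities are affine in $v$, so a partition of unity gives the smooth field, as in [9, Lemma 3.3].

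*Step 2: a safe region.* Let $F=\{y:(z^*,y)\in S_l\}$. This set is connected, because labelled points can be moved around each other and around finitely many fixed points in the plane.

Take a smooth $\beta$ on $(0,\infty)$ with $\beta'<0$ on $(0,D)$, $\beta=0$ on $[D,\infty)$, $\beta(0^+)=\infty$ and $\beta(D_l)>1$. Take a smooth unbounded $\alpha$ which vanishes on $[0,M(z^*)]$ and has positive derivative beyond it. On $F$, set
$$W(y):=\sum_{\{i,j\}}\beta(\|p_i-p_j\|)+\sum_{k\in\mathcal V_l}\alpha(\|p_k\|),$$
where the first sum runs over the pairs in $\mathcal U_l$ with at least one member in $\mathcal V_l$.

The sublevel sets of $W$ are compact, and $W(y^*)=0$. The upper velocities vanish at $z^*$, so (S1) and (S2) give
$$\nabla W(y)\cdot v(z^*,y)<0\quad\text{whenever }W(y)>0.\tag{7}$$
Hence $N=\{W\le1\}$ is a smooth compact manifold with boundary. Following $v(z^*,\cdot)$ until it reaches $N$ retracts $F$ onto $N$, so $N$ is connected. On $N$, all distances involving $\mathcal V_l$ exceed $D_l$.

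*Step 3: the control law.* Let $\varphi$ be a navigation function on $N$ with minimum $y^*$. On $\partial N$, $\nabla\varphi$ is a positive multiple of $\nabla W$. By (7), there is $\eta\in(0,1)$ such that $\nabla\varphi\cdot v(z^*,\cdot)<0$ on $\{1-\eta\le W\le1\}$.

Take smooth cutoff functions $\chi(y)$ and $\psi(z)$ with values in $[0,1]$. Let $\chi=1$ on $\{W\le1-\eta\}$, with support in the interior of $N$. Let $\psi=1$ near $z^*$, with support so small that all distances involving $\mathcal V_l$ exceed $D_l$ on $\operatorname{supp}\psi\times N$. For $l=1$, put $\psi=1$. Define
$$\dot y=-\psi\chi\,\nabla\varphi+(1-\psi\chi)\,v .$$

If a distance involving $\mathcal V_l$ is at most $D_l$, then $\dot y=v$. Thus (a) follows from (S1) and the induction hypothesis.

By (a), distances stay bounded away from zero. By (S2), $\|p_k\|$ decreases whenever it exceeds both $\sup_tM(z(t))$ and its maximum over $N$. This gives (b).

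For (c), the limiting field $X=-\chi\nabla\varphi+(1-\chi)v(z^*,\cdot)$ strictly decreases $\varphi$ on $N$ except at the critical points of $\varphi$. Near those points it equals $-\nabla\varphi$. If $z(t)\to z^*$, then by (b) and (7), $W(y(t))$ eventually decreases at a uniform rate whenever $W\ge1$. So $y(t)$ enters $N$ and stays there. Lemma 2 gives (c), and the induction is complete.

Finally, every configuration with distinct positions is, uniquely and smoothly, a rotation and translation of a point of $S_h$. This rigid motion depends only on $p_1$ and $p_2$. Extend the field by rotating the velocities accordingly. The rigid motion is then constant along trajectories, and (i)–(iii) follow from the construction and (a)–(c). **(QED)**

## V. EXAMPLE

The formation in [3] is a triangular array of ten agents with rows $\{1\}$, $\{2,3\}$, $\{4,5,6\}$ and $\{7,8,9,10\}$. Theorems 1, 2 and 5 give the following exact values for continuous controllers.

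| Information structure | Supremum of the clearance |
|---|---|
| All agents cooperate | $d^*$ |
| Layers $\{1,2\}$ and $\{3,\dots,10\}$ | $d^*/9$ |
| The five layers of [3], with cooperation inside each | $d^*/40$ |
| One agent at a time, in the order $1,2,3,5,4,6,8,9,7,10$ | $d^*/256$ |
| The dependencies of [3], where agents 4 and 6 ignore each other | no positive clearance |

After relabelling, the fourth value is approached by the explicit law (3), (5). For an array with $L$ rows, the third value becomes $3d^*/(L+1)!$.

Conversely, fix the size of the agents in the sequential equilateral case. At most five agents can be accommodated if their diameter is $d^*/10$, and at most eight if it is $d^*/100$.

## VI. CONCLUSIONS

This paper determined the supremum of the collision clearance for continuous hierarchical controllers which converge from almost all sufficiently separated initial positions in the plane. It is given by (1), and it halves with each agent in the sequential equilateral case. In that case, the distance and signed area law with geometrically decreasing barrier radii approaches the limit, so no other continuous hierarchical design can do better. For agents of fixed size, scalability requires giving up at least one of the strict hierarchy, continuity, and the almost global guarantee. The exact clearance for initial states in a prescribed bounded region remains open.
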